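# LEARNING PSEUDO BOOLEAN EQUATIONS: A PROOF BY COUNTING SUBSAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Shvaytser's theorem that the solution sets of bounded degree multilinear equations can be learned in polynomial time from positive examples. The error analysis is a single count: a sample on which the learner fails has many misleading subsamples, while an average sample has few. The count needs no analysis of a random process and no tail inequality other than Markov's, and it improves the original explicit bound on the number of examples.

## 1. Introduction

In Valiant's model [1], a learner must approximate an unknown concept from polynomially many random examples. Shvaytser [2] proved that positive examples suffice when the concept is the solution set of multilinear equations of degree at most $k$ in $n$ boolean variables. Let $t$ be the number of monomials of degree at most $k$. For error and failure probability $1/h$, his algorithm draws at most

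$$2h(t+\ln h)=O(h(n^k+\log h)) \tag{1}$$

examples, and its output never accepts a negative example. The proof in [2] develops the algebra of functions modulo a concept and the properties of a co-occurrence matrix. It then follows the hypothesis from one example to the next, compares its changes with Bernoulli trials, and applies a tail estimate from [1].

The algebraic part is by now well understood. The hypothesis is the smallest concept in the class that contains the examples, so this is the closure algorithm of [3,4], applied to linear subspaces. Bounds of the order (1) for closure algorithms were obtained in [5-7]. The shortest later proof known to us, and the closest to ours, is that of Bousquet, Hanneke, Moran and Zhivotovskiy [8, Theorem 15]. It cuts the sample into $2t$ nearly equal blocks and takes a union bound over the unions of $t$ blocks. It requires $2t+2h(t\ln 4+\ln h)$ examples, which is more than (1).

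We show that one need neither follow the hypothesis in time nor construct a special family of subsamples. It is enough to sum over *all* subsamples. The sum is evaluated by the binomial theorem, and it gives $2h(t\ln 2+\ln h)$ examples, which is less than (1).

The ingredients of the count have earlier sources. Testing the hypothesis of a subsample on the remaining examples is due to Littlestone and Warmuth [9]. The fact that many subsamples retain a small defining set underlies the method of Clarkson and Shor [10]. Subsamples of all sizes are also compared in the work of Campi and Garatti [11], and this line of work reaches sharper bounds by longer arguments (see [12,13]). Our contribution is the short proof, not the algorithm or a new rate.

In [2], the expression (1) serves as an upper estimate for an implicitly defined number of examples $L(h,t)$. The count does not reach that number. So that nothing in [2] is lost, Section 4.1 obtains it by a short induction, which condenses the idea of [1,2]. The main proof does not depend on that section.

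## 2. Definitions

Fix $1\le k\le n$, and let $t=\sum_{i=0}^k\binom ni$. For $v\in\{0,1\}^n$, let $y(v)\in\{0,1\}^t$ list the values at $v$ of the multilinear monomials of degree at most $k$. For example, when $n=3$ and $k=2$,

$$y=(1,\ x_1,\ x_2,\ x_3,\ x_1x_2,\ x_1x_3,\ x_2x_3).$$

The *multilinear functions of degree at most $k$* are the functions $f(v)=a\cdot y(v)$ with $a\in\mathbb R^t$.

A *concept* is a set $c\subseteq\{0,1\}^n$, and its members are its *positive examples*. It has *degree at most $k$* if it is the set of common zeros of some family of multilinear functions of degree at most $k$. A function is *consistent* with $c$ if it vanishes on $c$. A set $G$ of functions *accepts* $v$ if all of them vanish at $v$. A function is *derivable* from $G$ if it vanishes at every vector that $G$ accepts.

Examples are drawn independently from an arbitrary unknown distribution $D$ on $c$. The *error* of a set $Z\subseteq\{0,1\}^n$ is $\mathrm{err}(Z)=1-D(Z)$. An algorithm *learns from positive examples* if, for every $h>1$, it runs in time polynomial in $n$ and $h$, and the set $Z$ accepted by its output satisfies:

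(i) $Z\subseteq c$;

(ii) $\mathrm{err}(Z)<1/h$ with probability at least $1-1/h$.

## 3. An algorithm for finding the equations

The algorithm finds all the equations of degree at most $k$ that the examples satisfy.

**Algorithm A:**

(1) Draw $N$ examples $v_1,\dots,v_N$, and form the $N\times t$ matrix $Y$ with rows $y(v_1),\dots,y(v_N)$.

(2) Find a basis of the kernel of $Y$ by Gaussian elimination. Output the set $G$ of functions $a\cdot y$, where $a$ ranges over this basis.

The output consists of at most $t$ functions. The number of bit operations is polynomial in $N$ and $t$: each entry produced by the elimination is, up to sign, a ratio of two minors of $Y$ [14], and these are integers of absolute value at most $t!$. Elimination proceeds identically over $\mathbb Q$ and over $\mathbb R$, so the basis found spans the real kernel.

**Theorem 1:** The set accepted by $G$ is

$$Z=\{v:\ y(v)\in \mathrm{Span}(y(v_1),\dots,y(v_N))\}.$$

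Every consistent function of degree at most $k$ is derivable from $G$. In particular, if $c$ has degree at most $k$, then $Z\subseteq c$.

**Proof:** A vector is orthogonal to the kernel of $Y$ exactly when it lies in the row space of $Y$, which gives the formula for $Z$. A consistent function $a\cdot y$ vanishes at all the examples, so $Ya=0$, and the function is a linear combination of the members of $G$. For the last statement, apply this to the functions that define $c$. □

## 4. Learnability of bounded degree concepts

We now prove the main theorem.

**Theorem 2:** For every distribution $D$, every $N$, and every $0<\varepsilon<1$,

$$\mathrm{Prob}(\mathrm{err}(Z)\ge\varepsilon)\ \le\ 2^t\,(1-\varepsilon/2)^N. \tag{2}$$

For fixed $k$, Algorithm A with $N=\lceil 2h(t\ln2+\ln h)\rceil$ learns the concepts of degree at most $k$ from positive examples.

**Proof:** For $J\subseteq\{1,\dots,N\}$, let

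$$Z_J=\{v:\ y(v)\in\mathrm{Span}(y(v_j):j\in J)\}$$

be the set learned from the examples indexed by $J$. Call $J$ *misleading* if $\mathrm{err}(Z_J)\ge\varepsilon$, although $Z_J$ contains $v_i$ for every $i\notin J$. Let $M$ be the number of misleading sets.

*On average there are few misleading sets.* Fix $J$ and condition on the examples indexed by $J$. This determines $Z_J$. If its error is below $\varepsilon$, then $J$ is not misleading. Otherwise, the remaining examples fall in $Z_J$ independently, each with probability at most $1-\varepsilon$. Hence

$$E(M)\ \le\ \sum_J(1-\varepsilon)^{N-|J|}\ =\ (2-\varepsilon)^N.$$

*A failure produces many misleading sets.* Suppose that $\mathrm{err}(Z)\ge\varepsilon$. Choose at most $t$ rows of $Y$ that span its row space. Every $J$ that includes the indices of these rows has $Z_J=Z$, and is misleading because $Z$ contains all the examples. Hence $M\ge2^{N-t}$.

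Together these give

$$2^{N-t}\,\mathrm{Prob}(\mathrm{err}(Z)\ge\varepsilon)\ \le\ E(M)\ \le\ (2-\varepsilon)^N,$$

which is (2). For $\varepsilon=1/h$ and the stated $N$, the right side of (2) is at most $2^te^{-N/(2h)}\le1/h$. This is condition (ii). Condition (i) follows from Theorem 1, and the running time is polynomial because $t\le(n+1)^k$. □

Since $t\ge2$, we have $2ht(1-\ln2)>1$, so this $N$ is below (1) even after rounding.

### 4.1. The implicit number of examples

Let $b(N,d)$ be the probability of fewer than $d$ successes in $N$ independent trials with success probability $\varepsilon$. The number $L(h,t)$ of [1,2] is the least $N$ for which $b(N,t)<1/h$ when $\varepsilon=1/h$.

**Theorem 3:** $\mathrm{Prob}(\mathrm{err}(Z)\ge\varepsilon)\le b(N,t)$. Thus Algorithm A also learns with $N=L(h,t)$.

**Proof:** For a subspace $W\subseteq\mathbb R^t$, put $e(W)=D\{v:y(v)\notin W\}$. Let $p(N,W)$ be the probability that

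$$e\big(W+\mathrm{Span}(y(v_1),\dots,y(v_N))\big)\ge\varepsilon .$$

We show by induction on $N$ that $p(N,W)\le b(N,d)$ whenever $W$ has codimension at most $d$. The theorem is the case $W=\{0\}$, $d=t$.

If $e(W)<\varepsilon$, then $p(N,W)=0$, since enlarging $W$ cannot increase $e(W)$. So assume $q=e(W)\ge\varepsilon$, which forces $d\ge1$. For $N=0$ we have $b(0,d)=1$. For $N\ge1$, the first example lowers the codimension with probability $q$, and otherwise leaves $W$ unchanged. Therefore

$$\begin{aligned}
p(N,W)&\le q\,b(N-1,d-1)+(1-q)\,b(N-1,d)\\
&\le\varepsilon\,b(N-1,d-1)+(1-\varepsilon)\,b(N-1,d)=b(N,d),
\end{aligned}$$

where the second inequality uses $q\ge\varepsilon$ and $b(N-1,d-1)\le b(N-1,d)$. □

## 5. Learnability of boolean formulae

The applications in [2] follow from Theorem 2 by writing down equations. The ones below are those of [2], with small changes. Read a literal $\ell$ as $x_i$ or $1-x_i$, and make products multilinear by the rule $x_i^2=x_i$.

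(a) A $k$-CNF formula is represented by the equations $\prod_{\ell\in C}(1-\ell)=0$, one for each clause $C$.

(b) A DNF formula with terms $T_1,\dots,T_k$ is represented by $\prod_{i=1}^k\sum_{\ell\in T_i}(1-\ell)=0$.

(c) Let $s$ be a sum of $m$ variables, and let $\theta\ge m-k$ be an integer. The threshold condition $s>\theta$ is represented by $\prod_{j=1}^k(s-\theta-j)=0$.

(d) Let $s$ be the number of satisfied terms of a $k$-DNF formula, a function of degree at most $k$. The condition $1\le s\le m$ is represented by $\prod_{j=1}^m(s-j)=0$.

The degree is at most $k$ in (a)-(c), and at most $mk$ in (d). When this degree is bounded, Algorithm A learns each of these classes from positive examples.

## 6. Concluding remarks

The count uses one fact from linear algebra: some $t$ or fewer examples determine the hypothesis, and so does every subsample that contains them. This is the stability property of [8], and the proof of (2) applies to any stable compression scheme of size $t$ whose output agrees with the sample. Counting only the misleading sets of one size $m$, where $t\le m\le N$, bounds the failure probability by $\binom Nt(1-\varepsilon)^{N-m}/\binom mt$. This recovers, in the present setting, a bound of Garatti and Campi in the form recorded in [13, equation (17)].

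## References

1. L. G. Valiant, "A theory of the learnable", *Communications of the ACM* 27 (1984), 1134-1142.
2. H. Shvaytser, "Representing knowledge in learning systems by pseudo boolean functions", *Second Conference on Theoretical Aspects of Reasoning about Knowledge*, 1988.
3. B. K. Natarajan, "On learning boolean functions", *Nineteenth ACM Symposium on Theory of Computing*, 1987, 296-304.
4. D. Helmbold, R. Sloan and M. K. Warmuth, "Learning nested differences of intersection-closed concept classes", *Machine Learning* 5 (1990), 165-196.
5. P. Auer and R. Ortner, "A new PAC bound for intersection-closed concept classes", *Machine Learning* 66 (2007), 151-163.
6. M. Darnstädt, "The optimal PAC bound for intersection-closed concept classes", *Information Processing Letters* 115 (2015), 458-461.
7. S. Hanneke, "Refined error bounds for several learning algorithms", *Journal of Machine Learning Research* 17 (2016). arXiv:1512.07146.
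8. O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound", *Conference on Learning Theory*, 2020. arXiv:2005.11818.
9. N. Littlestone and M. K. Warmuth, "Relating data compression and learnability", manuscript, 1986.
10. K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II", *Discrete and Computational Geometry* 4 (1989), 387-421.
11. M. C. Campi and S. Garatti, "Compression, generalization and learning", *Journal of Machine Learning Research* 24 (2023). arXiv:2301.12767.
12. D. Paccagnan and M. Tirlea, "Preferent compression bounds are tight", arXiv:2609.36030, 2026.
13. G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions", arXiv:2612.34351, 2026.
14. J. Edmonds, "Systems of distinct representatives and linear algebra", *Journal of Research of the National Bureau of Standards* 71B (1967), 241-245.
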